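# Partially Observable Minimum-Age Scheduling: The Limits of the Relaxed Greedy Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point (AP) samples one of $N$ sensors per slot without seeing their ages of information (AoI), which are capped at $M$. Shao, Cao, Liew and Chen evaluate the greedy policy for this problem through a relaxed greedy policy that takes one sample per slot on average, and find numerically that the two agree closely. This paper asks how much of that agreement can be guaranteed. We show that 1) in every network, the ratio of the greedy policy's average sampled AoI to the relaxed prediction is below $2.4$; 2) for identical sensors and all sufficiently large $N$, the worst value of this ratio lies between $1.438$ and $1.456$, with the lower bound coming from networks whose sensors are usually at the cap; and 3) even when the cap is negligible, the error does not vanish uniformly as $N$ grows. For suitable error probabilities exponentially close to $1-1/m$, with $m\ge3$ an integer, the greedy policy is bistable. The largest admissible threshold then predicts a regime in which the greedy policy can stay for exponentially long, but spends a vanishing fraction of its time.

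## I. Introduction

Redundant sensors help to keep a monitor's information fresh, since one sensor may catch an observation that another misses. Freshness is commonly measured by the AoI [2]. The redundancy pays off only if the monitor can find a fresh sensor, which is difficult when it learns a sensor's age only by querying it.

### A. Predicting the Performance of Greedy Sampling

Shao, Cao, Liew and Chen [1] model this situation as a partially observable restless multi-armed bandit (RMAB). They study the greedy policy, which samples the sensor of smallest expected age. It is easy to run but hard to evaluate, because each decision affects all $N$ belief states.

Their analysis therefore uses a relaxed greedy policy. It samples every sensor whose expected age is below a threshold, calibrated to give one sample per slot on average. The sensors then decouple and the performance can be computed exactly. In the experiments of [1] on random networks with up to 12 sensors and $M=100$, the two policies differ by at most $1.75\%$.

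This agreement is the link between the formulas of [1] and the policy they are meant to describe, and it is supported there by experiment alone. We ask: *what accuracy can be guaranteed, and does the error disappear in large networks?*

### B. Related Work

**Minimum-age scheduling** – The closest work is [1], which also bounds the relaxed policy in symmetric networks and compares it with random sampling. Kalør and Popovski [3] give approximate policies for partially observed sources seen by several sensors. Wang et al. [4] study age scheduling over partially observed Markov channels. We know of no earlier bound or counterexample for the accuracy of the relaxed greedy approximation.

**RMAB** – Replacing a per-slot constraint by an average constraint is due to Whittle [5]. Weber and Weiss [6] showed that his index policy need not approach the relaxed value in large systems. Guha, Munagala and Shi [7] gave an $e/(e-1)$ gap for the relaxation of two-state feedback bandits. The basic mechanism of such gaps, that independent rare opportunities leave some slots empty, also drives our first example. Here, however, we compare two particular policies on many-state arms, and we need an upper bound as well.

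**Decoupling approximations** – Multistability is known to undermine fixed-point analyses of random access [8], [9]. Our second example shows the same phenomenon in a centralized scheduler with identical, independent sensors.

### C. Contributions

Let $J_G$ and $J_R$ be the average sampled AoI of the greedy and relaxed greedy policies.

1. In every network, $J_G/J_R\le (e-1)/(e-2)<2.4$ (Theorem 3).
2. For $N$ identical sensors and $N\to\infty$, the worst-case ratio is at most $\frac43+\frac1{3e}<1.456$. An explicit family with a tight age cap gives more than $1.438$ (Theorem 4).
3. For identical sensors with a fixed success probability whose reciprocal is not an integer, the error vanishes as $N,M\to\infty$ (Proposition 9). Near the excluded values it can persist, because the greedy policy can be bistable (Theorem 10).

The main obstacle is that the greedy policy has no tractable stationary distribution. We avoid it with a flow identity, valid for both policies, that expresses the frequencies of small sampled ages through the times between samples. For the bistable example, we show that a single sliding-window count decides which of two small Markov chains the observations follow.

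## II. System Model

### A. Belief States of the Sensors

We use the model of [1], with $N\ge2$ and $M\ge3$. In each slot, sensor $n$ independently succeeds with probability $q_n=1-p_n\in(0,1)$. Its age is the number of slots since its last success, capped at $M$. A sample returns the current age. We drop the index $n$ when discussing one sensor.

A sensor's belief state is a pair $(k,i)$. Here $k$ is the age it last returned. The *window* $i$ is the number of slots since that sample, capped at $M-1$. The ages start in steady state, which corresponds to the state $(M,M-1)$.

A sample in state $(k,i)$ returns $j\le i$ with probability $qp^{j-1}$. We call this outcome a *discovery*. With the remaining probability $p^i$ it returns $\min\{k+i,M\}$. The expected age is [1, Sec. IV]

$$\bar A_{k,i}=\frac1q+p^i\Big(\min\{k,M-i\}-\frac1q\Big).\tag{1}$$

The steady-state mean is $\bar h=(1-p^M)/q=1+p\theta$, where $\theta=(1-p^{M-1})/q$. Note that $1<\theta<\min\{M-1,1/q\}$. Rearranging (1) gives

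$$\bar A_{k,i}=\min\Big\{\frac{1-p^{i-1}}q+p^{i-1}(1+pk),\ \bar A_{M,i}\Big\},\qquad \bar A_{M,i}=\bar h+\sum_{j=i+1}^{M-1}(M-j)qp^{j-1}.\tag{2}$$

Thus $\bar A_{M,i}$ decreases strictly in $i$. Since $1/q>\bar h$, we also have

$$\bar A_{k,i}-\bar h\ge\min\{p^i(k-\theta),\ \bar A_{M,i}-\bar h\}.\tag{3}$$

### B. Sampling Policies of the AP

Let $h=\min_n\bar h_n$.

**Definition 1 (greedy policy).** In each slot, the AP samples a sensor of smallest expected age, breaking ties by any fixed rule. Its long-run average sampled age is $J_G$.

**Definition 2 (relaxed greedy policy).** Given $\eta>h$, the AP samples all sensors of expected age below $\eta$. The mean number of samples per slot is $\hat d(\eta)$, and the average age per sample is $J_R(\eta)$.

Both policies induce finite Markov chains, so all long-run averages exist. The equation $\hat d=1$ may have no solution, and [1, Sec. V-B] describes the calibration in two ways. We treat both.

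- **Rule L:** take the largest $\eta$ with $\hat d(\eta)\le1$. If there is none, take $\eta$ just above $h$.
- **Rule C:** take any $\eta>h$ minimizing $|\hat d(\eta)-1|$.

We write $J_R$ for the calibrated value. A network is *symmetric* if all $p_n$ equal $p$.

## III. A Guarantee for All Networks

Consider the samples of one sensor, or the pooled samples of a symmetric network. Let $\nu(k,i)$ be the fraction taken in state $(k,i)$, and let $\phi_j$ be the fraction returning $j$. Put

$$s_j=\nu(i\ge j),\qquad u_j=s_1+\dots+s_j=\mathbb E_\nu\min\{i,j\}.$$

The sequence $u_j$ is nondecreasing and concave, with $u_1=1$. For each sensor, let $K\ge0$ be the largest integer with $1+pK<h$. Then $K<\theta$. The next lemma sharpens an inequality in [1, App. B] to an identity.

**Lemma 1 (flow identity).** Both policies are *persistent*: a sensor that returns an age at most $K$ is sampled again in the next slot. Moreover,

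$$\phi_j\le qp^{j-1}u_j\quad(j<M),\qquad\text{with equality for } j\le K+1.\tag{4}$$

*Proof.* By (2), states with $k>K$ have expected age at least $h$. For $k\le K$, we have $\bar A_{k,1}=1+pk<h$. This proves persistence for the relaxed policy. For the greedy policy, induction shows that only the sensor just sampled can have $k\le K$, so that sensor is sampled again.

Next, $\phi_k=\sum_i\nu(k,i)$, and for $j<M$,

$$\phi_j=qp^{j-1}s_j+\sum_{k+i=j}p^i\nu(k,i).$$

Dividing by $p^{j-1}$ and summing over $j\le l$ gives

$$\sum_{j\le l}\frac{\phi_j}{p^{j-1}}=qu_l+\sum_{k+i\le l}\frac{\nu(k,i)}{p^{k-1}}\le qu_l+\sum_{k<l}\frac{\phi_k}{p^{k-1}}.$$

If $l\le K+1$, every $k<l$ occurs only with $i=1$, so equality holds. ∎

In a symmetric network, put $z=K+1=\lceil\theta\rceil$, so that $2\le z\le M-1$. Since $u_j/j$ is nonincreasing, (4) gives $\phi_l\ge(l/z)\phi_z$ for $l\le z$. Hence $\phi_z\le2/z$, and

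$$\phi_j\le 2j/z^2\qquad(z\le j<M).\tag{5}$$

**Lemma 2 (tail of the greedy cost).** In a symmetric network, let $Y$ be the expected age of the sensor chosen by the greedy policy in any given slot. Then $\mathbb E Y^N\le\bar h^N$. In particular, $\mathbb E(Y-\bar h)^+\le\bar h/N$.

*Proof.* Given the AP's history, the ages are independent. Hence $Y^N$ is at most the conditional expectation of their product. The unconditional expectation of the product is $\bar h^N$. For the second claim, use $(y-1)^+\le y^N/N$. ∎

Let $\mu(l)$ be the mean of the distribution on $\{1,\dots,l\}$ with weights $p^{j-1}$. It increases with $p$, and

$$\mu(l)=\frac1q-\frac{l}{p^{-l}-1}.\tag{6}$$

**Theorem 3 (all networks).** Let $\beta=(e-2)/(e-1)$. Then $\beta h\le J_G\le h$, and $J_R(\eta)\ge\beta h$ for every $\eta>h$. Under Rule L, also $J_R\le h$. Thus $J_G/J_R\le1/\beta$ under either rule, and $J_G/J_R\ge\beta$ under Rule L.

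*Proof.* The lower bounds are trivial if $h\le2$, so assume $h>2$ and fix a sensor. Its samples with $k\le K$ have expected age $1+pk$ and weights $p^{k-1}u_k$. Its other samples have expected age at least $h$. As $u_k$ is nondecreasing, the average is at least $1+p\mu(K)$.

Since $p>1-1/K$ and $(1-1/K)^K\le1/e$, (6) gives $\mu(K)\ge\beta K$. Also $pK\ge h-2$. The average is therefore at least $1+\beta(h-2)\ge\beta h$.

For the upper bounds, let sensor 1 have $\bar h_1=h$. Its expected age has mean $h$ in every slot, so $J_G\le h$. If the relaxed policy samples it at rate $d_1$, it contributes at most $h-(1-d_1)\eta$ per slot. The other sensors contribute at most $(\hat d-d_1)\eta$. For $\hat d\le1$, the sum is $h-(1-\hat d)\eta\le\hat d h$. Finally, if $\eta$ is just above $h$, every sample has expected age at most $h$. ∎

## IV. The Worst-Case Error in Symmetric Networks

All networks from here on are symmetric.

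**Theorem 4 (worst-case ratio).** Fix either calibration rule. Let $\kappa_N=\sup_{p,M}J_G/J_R$ for $N$ sensors, and let $\kappa=\frac43+\frac1{3e}=1.4559\ldots$. Then

$$1.4385\ldots=\kappa-\frac{16}{243}\Big(1-\frac2e\Big)\le\liminf_{N\to\infty}\kappa_N\le\limsup_{N\to\infty}\kappa_N\le\kappa.$$

The lower bound holds along $M=\lceil N^{3/2}\rceil$, $q=1/(NM)$, where $\hat d\to1$.

The proof has three steps.

- **Step 1:** Exclude networks with $N\ge M-1$ or with $qM$ bounded away from zero.
- **Step 2:** In the remaining networks, express both costs through the windows at which discoveries occur.
- **Step 3:** Evaluate the example and bound the ratio.

### A. Networks That Cannot Be Extremal

**Proposition 5.** Let $N\to\infty$, with either $N\ge M-1$ or $\liminf qM>0$. Then $J_G\le(13/9+o(1))J_R(\eta)$, uniformly in $\eta>\bar h$.

*Proof.* See Appendix A. ∎

### B. The Sparse Regime

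For the rest of this section, $N\to\infty$, $N<M-1$ and $qM\to0$. Put

$$c=NqM,\qquad\alpha=N/M,\qquad D=M-K\le2+qM^2=o(M).$$

Call a sample *blank* if it returns $M$. Let $B=1-\phi_M$. Let $\rho$ be the measure that puts mass $qMi\sum_k\nu(k,i)$ at $w=i/M$. Up to a factor $1+o(1)$, this mass is the number of discoveries with window $i$ per $M$ samples.

**Lemma 6 (cost formula).** For either policy, with average sampled age $J$,

$$B=\int\Big(1-\frac w2\Big)d\rho+o(1),\qquad \frac JM=1-\frac B3-\frac Q6+o(1),\qquad Q=\int(1-w)^2d\rho.\tag{7}$$

The total mass of $\rho$ is at most $2+o(1)$.

*Proof.* By (5), the ages strictly between $K$ and $M$ have total frequency $o(1)$. For $j\le K$, (4) gives $\phi_j=(1+o(1))q\,\mathbb E_\nu\min\{i,j\}$. Uniformly in $i$,

$$\sum_{j\le K}\min\{i,j\}\sim Mi\Big(1-\frac w2\Big),\qquad \sum_{j\le K}\Big(1-\frac jM\Big)\min\{i,j\}\sim Mi\,\frac{3-3w+w^2}{6}.$$

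The first estimate gives $B$ and the mass bound. The second gives $J$, since $3-3w+w^2=(2-w)+(1-w)^2$. ∎

For the relaxed policy, let $\gamma$ be the wait after a blank sample. Put $x=\gamma/M$, $y=N/\gamma$ and $F(\gamma)=c(1-x/2)+y$.

**Lemma 7 (relaxed policy).** Uniformly in $\eta$,

$$\hat d=(1+o(1))F(\gamma),\qquad \frac{J_R(\eta)}M=1-\Big(1-\frac y{F(\gamma)}\Big)\frac{3-3x+x^2}{6-3x}+o(1).\tag{8}$$

Under either rule, $\hat d\to1$ if $\lim F(M-1)\le1$, and $x\to1$ if $\lim F(M-1)>1$.

*Proof.* Group the samples with $k<M$ by the success that the age $k$ reported. The windows in one group have total length at most $2M$. Each group comes from one discovery, and discoveries have frequency at most $q\,\mathbb E_\nu i$. These samples therefore contribute only $o(\mathbb E_\nu i)$ to $\mathbb E_\nu i$.

All other samples have window $\gamma$. Thus $\rho$ is concentrated at $x$, up to mass $o(1)$, and

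$$1-B=\mathbb E_\nu i/\gamma+o(1),\qquad B=qM(1-x/2)\,\mathbb E_\nu i+o(1).$$

Adding these and using $\hat d=N/\mathbb E_\nu i$ gives the first formula. Lemma 6 gives the second.

As $\eta$ increases, $\gamma$ takes every value from $M-1$ down to $1$. The function $F$ is decreasing, and $F(1)\ge N$. Wherever $F\le2$, consecutive values of $F$ have ratio $1+o(1)$. Hence both rules give $\hat d\to1$ when $\lim F(M-1)\le1$.

Otherwise, eventually $\hat d>1$ for every $\eta$. Rule L then gives $\gamma=M-1$. Rule C gives $F(\gamma)/F(M-1)\to1$, which forces $x\to1$. ∎

**Lemma 8 (greedy policy).** Any $N$ consecutive blank samples visit every sensor once. After them, the greedy policy cycles with window $N$ until the next discovery. Furthermore, $B\ge c/(2+c)-o(1)$. If $c$ is bounded, then

$$1-B\le e^{-c(1-\alpha)}+2\alpha+o(1),\qquad \rho(\{\alpha\})\ge ce^{-c(1+\alpha)}-o(1).\tag{9}$$

*Proof.* A blank sample requires $k+i\ge M$, so its expected age is $\bar A_{M,i}$. By (2), any sensor with a larger window would have a smaller expected age. A blank sample therefore has the largest window, which is at least $N$. This proves the first two assertions. It also shows that $\rho$ has mass at least $c(1-B)$, so (7) gives $B\ge c(1-B)/2-o(1)$.

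Now consider a blank sample in slot $t$. If the last $N$ samples are all blank, no sensor succeeded in slots $t-M+1,\dots,t-N$. This has probability $p^{N(M-N)}=e^{-c(1-\alpha)}+o(1)$.

Otherwise, the last nonblank sample is fewer than $N$ slots old. By persistence, it returned an age above $K$. So $t$ lies between $K$ and $M+N$ slots after a discovered success. Each discovery accounts for at most $N+D$ such slots, and discoveries have frequency at most $(2+o(1))/M$. This proves the first part of (9).

Finally, suppose that some sensor succeeds in slot $t$ and none did in the preceding $M+N$ slots. This has probability $(ce^{-c(1+\alpha)}+o(1))/M$. The last $N$ samples are then blank, so a discovery with window $N$ follows within $N$ slots. Different such slots $t$ give different discoveries. ∎

### C. Proof of the Lower Bound

Take $M=\lceil N^{3/2}\rceil$ and $q=1/(NM)$. Then $c=1$, $\alpha\to0$ and $D=o(N)$.

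Since $F(M-1)\to1/2$, Lemma 7 gives $\hat d\to1$. Thus $y-x/2\to0$. Also $xy=\alpha\to0$, so $x,y\to0$. By (8), $J_R/M\to1/2$.

Under the greedy policy, a nonblank sample requires some sensor to be below the cap. Hence $B\le1-p^{N(M-1)}$, and with (9) we obtain $B\to1-1/e$.

Call a window *short* if $i\le N+D$, and *long* otherwise. Samples with $i\ge2$ have $k>K$, so their frequency is at most $1/e+o(1)$. It follows that

$$\rho(\text{short})\le qM+qM(N+D)(1/e+o(1))\to1/e.$$

By (9), $\rho(\text{short})\to1/e$. Short windows have $w\to0$, so (7) gives

$$\rho(\text{long})\le2(1-2/e)+o(1),\qquad Q=\frac1e+qM^2\,\mathbb E_\nu\big[w(1-w)^2;\text{long}\big]+o(1).\tag{10}$$

To bound the last term, divide the samples into episodes. An episode starts after one discovery and ends with the next. Suppose the opening discovery returned age $j$, and put $H=(K+1-j)^+$. Unless the episode ends earlier, it proceeds as follows.

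1. The first $H$ samples stay on the same sensor. After them, every discovered success is more than $K$ slots old.
2. From $D$ slots later on, every sample that is not a discovery is blank.
3. After $N$ blank samples, all windows used equal $N$, by Lemma 8.

Long windows therefore occur only in the $N+D$ slots after the first $H$. A sensor sampled there with a long window was last sampled before the episode, so its window is at least $H$. The episode thus contributes at most $(N+D)\Psi(H/M)$ to the sum of $w(1-w)^2$ over long windows, where

$$\Psi(v)=\max_{v\le w\le1}w(1-w)^2,\qquad\int_0^1\Psi(v)\,dv=\frac8{81}.$$

The function $\Psi$ is continuous and nonincreasing, with $\Psi(1)=0$. Also $H/M=1-j/M+o(1)$. An opening discovery with a short window therefore has $\Psi(H/M)=o(1)$. For one with a long window, $j$ is stochastically smaller than a uniform variable on $\{1,\dots,M\}$, so $\Psi(H/M)$ has mean at most $8/81+o(1)$.

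Since $qM(N+D)\to1$, (10) yields $Q\le\frac1e+\frac{16}{81}(1-\frac2e)+o(1)$. By (7),

$$\frac{J_G}M\ge\frac23+\frac1{6e}-\frac8{243}\Big(1-\frac2e\Big)-o(1).$$

Dividing by $J_R/M\to1/2$ proves the lower bound. ∎

**Remark.** In this example, even an AP that sees all ages has average sampled age at least $(1-1/e-o(1))M$. No policy taking one sample per slot comes near the prediction $M/2$.

### D. Proof of the Upper Bound

Take any sequence of networks with $N\to\infty$. Since $13/9<\kappa$, Proposition 5 lets us restrict to the sparse regime. Pass to a subsequence along which all quantities converge, possibly to infinity, and use the same letters for the limits.

*1) The case $F(M-1)>1$.* Here $x=1$ and $J_R/M=1-B_R/3$, where $B_R=1-y/F$. If $B_R\le0.9$, then $J_R/M\ge0.7>1/\kappa$, which suffices. Otherwise $c/2=B_RF>0.9$, and Lemma 8 gives $B\ge0.47$ for the greedy policy. Then $J_G/M\le0.85<2\kappa/3\le\kappa J_R/M$.

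*2) The case $F(M-1)\le1$.* Here $c(1-x/2)+y=1$ and $\alpha=xy$, so $1-y\le c\le2$. The last fraction in (8) is at most $1/2-x/6$. Therefore

$$\frac{J_R}M\ge\frac12+\tau,\qquad\tau=\frac y2+\frac{x(1-y)}6.$$

If $\tau\ge3/16$, we are done because $11\kappa/16>1$. Otherwise $y<3/8$. The arithmetic–geometric mean inequality then gives

$$\alpha\le3\tau^2/(1-y)\le0.9\tau<0.17.$$

In this range, $e^{-c(1-\alpha)}-e^{-c}\le\alpha ce^{-c(1-\alpha)}\le\alpha/2$. Also $c(c+2)e^{-c}\le1.2$. Hence (9) gives

$$B\ge1-e^{-c}-2.5\alpha,\qquad Q\ge(1-\alpha)^2ce^{-c(1+\alpha)}\ge ce^{-c}-1.2\alpha.$$

The function $(2-c)e^{-c}$ decreases on $[0,2]$, so it is at most $(1+y)e^{y-1}$. By convexity and a check of the endpoints, this is at most $1/e+y$ on $[0,3/8]$. Substituting into (7),

$$\frac{J_G}M\le\frac23+\frac{(2-c)e^{-c}}6+1.04\alpha\le\frac\kappa2+\frac y6+1.04\alpha\le\frac\kappa2+1.28\tau\le\kappa\frac{J_R}M.$$

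This completes the proof of Theorem 4. ∎

## V. Bistability of the Greedy Policy

The example of Section IV relies on the cap. We now consider $p$ bounded away from $1$ and $M\to\infty$, so that truncation is negligible.

Suppose the AP stays with a sensor while it returns ages at most $l$, and otherwise moves to a sensor whose window is at least $l$. Let $\sigma_l$ be its switching frequency. The flow identity and normalization give, for $k\le l$,

$$\phi^{(l)}_k=qp^{k-1}\big(1+(k-1)\sigma_l\big),\qquad\sigma_l=\frac{p^l}{1+S_l},\qquad S_l=\sum_{k\le l}(k-1)qp^{k-1}.\tag{11}$$

These frequencies sum to $1-\sigma_l$. If each switch has expected age $1/q$, the average sampled age is

$$J^{(l)}=\frac1q-p\sum_{k\le l}\Big(\frac1q-k\Big)\phi_k^{(l)}.\tag{12}$$

**Proposition 9 (convergence at a fixed error probability).** Fix $p$ such that $1/q$ is not an integer, and let $N,M\to\infty$. Under either rule, $J_G$ and $J_R$ both converge to $J^{(l)}$ with $l=\lfloor1/q\rfloor$.

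*Proof.* Eventually $K=l$. Let $d=\hat d/N$, and let $\gamma_k$ be the relaxed policy's wait after age $k$. For $\eta$ just above $\bar h$, we have $\gamma_k=M-1$ for $k>l$, so $d=O(1/M)$. Both rules therefore give $d\to0$.

If $\eta\ge\bar h+\epsilon$ for a fixed $\epsilon>0$, then (1) gives $\gamma_k\le C(1+\log k)$ for a constant $C$. Also $dJ_R\le\bar h$. By Jensen's inequality,

$$1/d=\sum_k\phi_k\gamma_k\le C\big(1+\log(\bar h/d)\big).$$

This keeps $d$ away from zero, so the calibrated threshold satisfies $\eta-\bar h\to0$.

Together with Lemma 2, this shows that under both policies the mean excess of the expected age over $\bar h$ vanishes. By (3), states with $k>l$ and $i<l$ then have vanishing frequency. Hence $s_j=1-\sum_{k\le l}\phi_k+o(1)$ for $2\le j\le l$. Now (4) gives (11) and (12) in the limit. ∎

At $p=1-1/m$, write $\sigma_-=\sigma_{m-1}$, $\sigma_+=\sigma_m$, $J_-=J^{(m-1)}$ and $J_+=J^{(m)}$. We have $\sigma_+=p\sigma_-/(1+p\sigma_-)<\sigma_-$, so $J_-<J_+$ for $m\ge3$.

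**Theorem 10 (bistability).** Fix an integer $m\ge3$. There are $\delta>0$ and error probabilities $p_N=1-1/m-e^{-\Theta(N)}$ with the following properties, for $M=N^2$ and $N\to\infty$.

1. The greedy policy has $J_G\to J_-$.
2. There is a reachable state from which its expected average sampled age over the next $T$ slots is $J_++o(1)$, uniformly for $N\le T\le e^{\delta N}$.
3. There are two thresholds $\eta_-<\eta_+$ with $\hat d(\eta_\pm)\to1$ and $J_R(\eta_\pm)\to J_\pm$. Rule L gives $\hat d\to1$ and $J_R\to J_+$. For $m=3$, so does Rule C.

*Proof.* See Appendix B. ∎

The mechanism is a feedback loop. A sensor that has just returned age $m$ is only slightly worse than an unobserved sensor. The AP leaves it if some other sensor has rested long enough, and keeps it otherwise. Keeping it produces more observations above $m$, which use up the rested sensors and so sustain the same behavior.

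## VI. Numerical Values

The table evaluates (12) for Theorem 10. No simulation is involved.

| $m$ | limit of $p_N$ | greedy, $J_-$ | Rule L prediction, $J_+$ | error |
|---|---|---|---|---|
| 3 | $2/3$ | $233/99\approx2.354$ | $2633/1107\approx2.379$ | $1.1\%$ |
| 5 | $0.8$ | $3.442$ | $3.523$ | $2.4\%$ |
| 10 | $0.9$ | $5.983$ | $6.152$ | $2.8\%$ |

These errors are small and need a finely tuned $p$, but they persist as $N\to\infty$. Their sign is opposite to that in Theorem 4, so the relaxed value is neither an upper nor a lower bound on the greedy value.

## VII. Conclusion

The relaxed greedy approximation of [1] never underestimates the greedy age by a factor above $2.4$. In large symmetric networks, its worst-case factor is between $1.438$ and $1.456$. For a fixed error probability with $1/q$ not an integer, it becomes exact as $N,M\to\infty$, but bistability prevents uniform convergence.

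We have not determined the exact constant in Theorem 4. We also do not know whether the bound $1.456$ holds for small or asymmetric networks.

## Appendix A

This appendix proves Proposition 5. Put $g_k=(\bar h-1-pk)^+$. With the notation of (11), define

$$J^\circ=\bar h-\sum_{k\le z}g_k\phi_k^{(z)},\qquad B^\circ=1-\sigma_z.$$

### A. The Relaxed Policy Satisfies $J^\circ\le\frac{13}9J_R(\eta)$

Let $B_K=\sum_{k\le K}\phi_k$. Persistence gives $s_j\le1-B_K$ for $j\ge2$. If $B_K>B^\circ$, then (4) would give $\phi_k\le\phi_k^{(z)}$ for all $k\le K$, a contradiction. So $B_K\le B^\circ$. As in Theorem 3, it follows that

$$J_R(\eta)\ge B^\circ\big(1+p\mu(K)\big)+(1-B^\circ)\bar h.\tag{13}$$

Let $\mu^\circ$ be the mean of the distribution $\phi^{(z)}/B^\circ$. Then

$$J^\circ\le B^\circ(1+p\mu^\circ)+(1-B^\circ)\bar h.\tag{14}$$

This distribution is a mixture of those with weights $p^{k-1}$ and $kp^{k-1}$, in proportions $1-p^z$ and $p^z$. The second has mean at most $2(z+1)/3$.

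Put $t=p^{(z-1)/3}$. Convexity gives $\sum_{k\le z}kp^{k-1}\ge z(z+1)t^2/2$ and $\sum_{k\le z}p^{k-1}\le z(1+t^3)/2$. Hence $\mu(z)\ge(z+1)t^2/(1+t^3)$. Since $p^z\le t^3$,

$$\frac{\mu^\circ}{\mu(z)}-1\le\frac23t+\frac23t^4-t^3\le\frac13.$$

The last inequality holds because the polynomial increases on $[0,1]$.

The function $v/(e^v-1)$ has slope at least $-1/2$, so (6) gives $\mu(z)\le\mu(K)+1/2$. Combining (13) and (14),

$$J^\circ\le\tfrac43J_R(\eta)+\tfrac13(2p-1)^+.$$

Finally, (4) gives $J_R(\eta)\ge3-2\phi_1-\phi_2\ge3-4q\ge3(2p-1)$. This proves the claim.

### B. The Greedy Policy Satisfies $J_G\le J^\circ+o(\bar h)$

Lemma 2 gives $J_G\le\bar h-\sum_{k\le z}g_k\phi_k+\bar h/N$.

Choose $\sigma$ so that $\phi_k'=qp^{k-1}(1+(k-1)\sigma)$ has the same total mass as $\phi_k$ on $k\le z$. This mass is $1-p^z+\sigma S_z$. By concavity of $u$, the difference $\phi_k-\phi'_k$ is first nonnegative and then nonpositive, and $\sigma\ge s_z$. As $g$ is nonincreasing, $\sum g_k\phi_k\ge\sum g_k\phi_k'$.

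Let $\omega=\nu(k>z,\ i<z)$. Then $\sigma\ge s_z\ge p^z-\sigma S_z-\omega$, so $\sigma\ge\sigma_z-\omega/(1+S_z)$. Consequently,

$$J_G\le J^\circ+(\omega+1/N)\bar h.$$

It remains to show that $\omega\to0$. If $N\ge M-1$, some sensor always has window $M-1$ and expected age $\bar h$. Then $\omega=0$ by (3).

Otherwise $M\to\infty$, with $qM$ bounded away from zero. We may assume that $p$ is bounded away from zero, since $p\to0$ implies $\bar h\to1$ and the proposition is then trivial. There is now a constant $c_0>0$ with $p^z\ge c_0$ and $z\le(1-c_0)M$. For $i<z$, keep the terms $z\le j\le z+c_0M/2$ in (2). This gives $\bar A_{M,i}-\bar h\ge c_1\bar h$ for a constant $c_1>0$.

Fix a small $\epsilon>0$. By (3), states with $i<z$ and $k>\theta+\epsilon\bar h$ have expected age at least $(1+\min\{c_0\epsilon,c_1\})\bar h$. Their frequency vanishes by Lemma 2. There are at most $2\epsilon z$ remaining values $z<k\le\theta+\epsilon\bar h$, each of frequency at most $4/z$ by (5). Thus $\limsup\omega\le8\epsilon$, and so $\omega\to0$.

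Since $\bar h\le J_R(\eta)/\beta$, parts A and B prove the proposition. ∎

## Appendix B

This appendix proves Theorem 10. Call a returned age above $m$ an *alarm*, written $*$. Let $Z_t\in\{1,\dots,m,*\}$ be the outcome of the $t$-th sample.

A *fresh draw* gives $j\le m$ with probability $qp^{j-1}$, and $*$ with probability $p^m$. A sample with $k\ge m$ and $i\ge m$ is a fresh draw. Define two Markov chains.

- In $P_-$, a state $j<m$ moves to $1$ with probability $q$ and to $j+1$ otherwise. States $m$ and $*$ make a fresh draw.
- The chain $P_+$ is the same, except that $m$ moves to $1$ with probability $q$ and to $*$ otherwise.

Their stationary laws are given by (11), with $l=m-1$ and $l=m$. At $p=1-1/m$, their alarm frequencies are $f_-=p^m\sigma_-$ and $f_+=\sigma_+$. We have $f_-<f_+$, because $p^{m-1}(1+p\sigma_-)<1$.

Fix a small $\epsilon>0$ and an integer $L=N/(f_+-\epsilon)+O(1)$. Define $p=p_N$ by $1/q=m-p^L$. For large $N$, we have $K=m-1$, and all frequencies of the two chains are exponentially close to their values at $1-1/m$.

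Put $\lambda=\lceil\log_{1/p}M\rceil=O(\log N)$ and $\Delta_{k,i}=\bar A_{k,i}-1/q$. By (1), for $i<M-m$,

$$\Delta_{m,i}=p^{L+i},\qquad p^i<\Delta_{k,i}\le p^{i-\lambda}\quad(k>m).\tag{15}$$

The upper bounds in (15) hold for all $i$. Also $\Delta_{k,1}<0$ for $k<m$.

### A. The Switching Rule

Let $X_t$ be the number of alarms in the last $L$ slots under the greedy policy, and let $b=\lambda+2m+2$.

**Lemma 11.** For large $N$, the step from $Z_t$ to $Z_{t+1}$ follows $P_-$ if $X_t\le N-b$. It follows $P_+$ if $X_t\ge N+b$.

*Proof.* Persistence handles $Z_t<m$.

Suppose $X_t\le N-b$. By (15), a sensor with $\Delta>p^{L+m}$ either returned $m$ within the last $m$ slots or raised an alarm within the last $L+m+\lambda$ slots. There are at most $X_t+2m+\lambda<N$ such sensors. The chosen sensor therefore has $\Delta\le p^{L+m}$. If $Z_t\in\{m,*\}$, this forces a window of at least $m$, and so a fresh draw.

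Suppose $X_t\ge N+b$. More than $N$ alarms occurred in slots $t-L+1+\lambda,\dots,t$. So some sensor raised an alarm at a time $t_1$ in this range and was next sampled at a time $t_2\le t$. At $t_2$, every sensor had $\Delta>p^{t_2-t_1}>p^L$. By (15), every sensor's last outcome was then an alarm, raised after slot $t-L$.

Through slot $t+1$, any sensor whose last outcome is such an alarm, or a later one, has $\Delta>p^L$. A sensor that has just returned an age at most $m$ has $\Delta\le p^{L+1}$. By induction, from $t_2$ through $t+1$ the AP leaves a sensor only after an alarm.

After an alarm, some sensor has window at least $N$. The chosen sensor therefore has $\Delta\le p^{N-\lambda}$, and its window is at least $m$. ∎

Some sensor always has window at least $N$. Hence, after $Z_t\in\{m,*\}$, the next expected age lies between $\bar h$ and $1/q+p^{N-\lambda}$, and is $m+o(1)$. After $Z_t<m$, it is $1+pZ_t$. The stationary laws of $P_\pm$ thus give costs $J_\pm+o(1)$.

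### B. The Two Regimes

For each fixed $\xi>0$, the number of alarms of $P_\pm$ in $\ell\le2L$ steps is within $\xi L$ of $f_\pm\ell$, except with probability $e^{-\Omega(L)}$. This is the standard concentration bound for finite irreducible chains.

The lower bound $f_-\ell-\xi L$ holds for any persistent sampling, whatever the windows. To see this, let $T_j$ be the mean time for a continuously sampled sensor to go from age $j<m$ to age $m$. Put $T_m=T_*=0$. The alarm frequency of $P_-$ is

$$f=\frac{p^m}{1+\sum_{j<m}qp^{j-1}T_j}.$$

The number of alarms up to time $t$, minus $f(t+T_{Z_t})$, is a submartingale with bounded increments. Indeed, its drift is zero from $j<m$ and for a fresh draw. A shorter window raises the alarm probability and removes terms from the mean of $T_{Z_{t+1}}$. The Azuma–Hoeffding inequality gives the claim.

*Proof of part 2.* Start after $L$ consecutive alarms, and couple the outcomes with a $P_+$ chain. Take $\delta$ small. With probability $1-o(1)$, every interval of length $\ell\le L$ in the chain's first $e^{\delta N}$ steps has at least $f_+\ell-\epsilon L/2$ alarms. Then $X_t\ge(f_+-\epsilon/2)L\ge N+b$ throughout, so the coupling persists by Lemma 11. The average cost is $J_++o(1)$.

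*Proof of part 1.* Start from any state at time $0$. With probability $1-o(1)$, there is a time in $[L,2L]$ with $X_t\le(f_++\epsilon)L$. Indeed, if there is none before $2L$, then $P_+$ governs the whole interval and the concentration bound applies at $2L$. Stop at the first such time. With probability $1-o(1)$, every interval of length $\ell$ up to that time has at least $f_-\ell-\epsilon L$ alarms.

Now require the next $\Lambda=\lceil5\epsilon L/f_-\rceil$ samples to return age $1$. This has probability $q^\Lambda$. Call the completion of these events an *entry*. From any state, the expected time to an entry is at most $6Lq^{-\Lambda}=e^{O(\epsilon)L}$.

After an entry, couple the outcomes with a $P_-$ chain. With probability $1-o(1)$, it has both of the following properties.

- Its first $\ell\le L$ steps contain at most $f_-\ell+\epsilon L$ alarms.
- No $L$ consecutive steps among its first $e^{c_2L}$ contain more than $(f_-+f_+)L/2$ alarms.

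Here $c_2>0$ does not depend on $\epsilon$. After $\ell\le L-\Lambda$ steps of this chain,

$$X\le(f_++\epsilon)L-\big[f_-(\Lambda+\ell)-\epsilon L\big]+\big[f_-\ell+\epsilon L\big]\le(f_+-2\epsilon)L\le N-b.$$

At later times, $X$ counts only alarms of the chain, and is again at most $N-b$ if $\epsilon$ is small.

Each entry therefore starts a run under $P_-$ of conditional mean length at least $e^{c_2L}/2$. For small $\epsilon$, this is exponentially larger than the mean wait for an entry. The long-run fraction of steps governed by $P_-$ thus tends to one. The long-run law of $Z_t$ is invariant under $P_-$ up to $o(1)$, so $J_G\to J_-$.

### C. The Calibrated Thresholds

Write $\eta=1/q+p^W$, with $W=\infty$ for $\eta\le1/q$. Larger thresholds correspond to smaller $W$. Let $\gamma_k$ be the wait after age $k$, and put $G(W)=\sum_k\phi_k\gamma_k$. Then $\hat d=N/G$.

If $W<m$, then $G=O(\log N)$. If $W>M/2$, then $G=\Omega(M)$, since alarms have frequency at least $f_--o(1)$. Between these values, (15) gives

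$$\gamma_m=\max\{1,\lfloor W\rfloor-L+1\},\qquad W<\gamma_k\le W+\lambda+1\quad(k>m).$$

The outcomes follow $P_+$ when $\gamma_m=1$, and $P_-$ when $\gamma_m\ge m$. With $r=\sigma_--f_-$, we obtain

$$G(W)=O(\log N)+\begin{cases}f_+W,&W<L+1,\\ f_-W+r(W-L),&W\ge L+m-1.\end{cases}$$

For the $m-2$ intermediate values of $\gamma_m$, the ratio $G/L$ tends to one of finitely many constants. Choose $\epsilon$ so that $f_+-\epsilon$ is none of them.

Since $f_-<f_+-\epsilon<f_+$, there are exactly two ranges in which $\hat d\to1$. They surround

$$W_+=N/f_+<L\qquad\text{and}\qquad W_-=(N+rL)/\sigma_->L.$$

In both ranges $\eta\to m$, so the costs tend to $J_+$ and $J_-$, respectively. Rule L takes the smallest $W$ with $G(W)\ge N$, which is $W_++O(\log N)$.

It remains to treat Rule C for $m=3$. Here $f_+=8/41$, $\sigma_-=108/297$ and $r=76/297$. Any minimizer lies within $O(\log N)$ of $W_+$ or $W_-$, and there $|\hat d-1|\sim|G-N|/N$.

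In either range, the waits after alarms tend to infinity. Each $\phi_k$ therefore converges to a limit that depends only on the range. Also $\sum_k k\phi_k$ is bounded, and $0<\gamma_k-W\le1+\log_{1/p}k$ for $k>3$. We may therefore replace the $\phi_k$ in $G$ by their limits, with error $o(1)$.

For integer $W$ and fixed $k>3$, the number

$$\gamma_k-W=1+\lfloor\log_{1/p}(k-3+p^L)\rfloor$$

is eventually constant. This is because $\log_{3/2}(k-3)$ is an integer only for $k=4$, where the logarithm above approaches zero from the right. Thus there are constants $C_\pm$ such that, for integer $W$,

$$G(W)=\frac{8W}{41}+C_++o(1)\ \text{ near }W_+,\qquad G(W)=\frac{108W-76L}{297}+C_-+o(1)\ \text{ near }W_-.$$

Near $W_+$, some integer has $|G-N|\le4/41+o(1)<0.1$.

Since $\gcd(108,76)=4$ and $4/297<0.02$, we can change $L$ by at most $26$ so that some integer $W_0$ satisfies

$$\frac{108W_0-76L}{297}+C_--N\in[0.12,0.14].$$

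Every $\gamma_k$ is nondecreasing in $W$, and $\gamma_3$ rises by one at $W_0$. Near $W_-$, we therefore have $G-N\ge0.12-o(1)$ for $W\ge W_0$, and $G-N\le0.14-76/297+o(1)<-0.11$ for $W<W_0$. Rule C must choose the range near $W_+$. ∎
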